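# Finite termination with guaranteed feasibility for smooth semi-infinite programs under a higher-order Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract** A discretization algorithm is given for the global solution of nonconvex semi-infinite programs on compact host sets. Like the hybrid algorithm of Djelassi and Mitsos, it returns only feasible points and uses an NLP solver with a positive optimality tolerance and no feasibility tolerance. Let the constraint have $r$ continuous derivatives in its parameter and, if $r\ge1$, let the parameter set be semialgebraic. Call a point a Slater point of order $p$ if its slack is at least a positive multiple of the $p$-th power of the distance to a finite set. The algorithm terminates with an $\varepsilon$-optimal point whenever a Slater point of order $p\le r$ has optimality gap below $\varepsilon$. The known guarantee is the case $p=0$. Conversely, if the parameter set has no isolated points and the solver's bounds are strict, no method that sees the constraint only through such NLPs can certify any other point.

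If the constraint is infinitely differentiable in the parameter and has finite multiplicity at the global minimizers, no Slater condition needs to be assumed, and the number and size of the NLPs are bounded independently of $\varepsilon$. On a box, almost every polynomial perturbation of a smooth constraint, of a suitable degree, has finite multiplicity. The results are theoretical, and the subproblems can be very large.

**Keywords** SIP · Global optimization · Feasible point method · Slater condition · Finite termination · Multiplicity

## 1 Introduction

A semi-infinite program (SIP) imposes one inequality for every value of a parameter. This paper treats the problem

$$
f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y, \tag{SIP}
$$

where $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n}$ are compact. The functions need not be convex or concave. A point $x$ is feasible exactly when the lower-level value $g^*(x)=\max_{y\in\mathcal Y}g(x,y)$ is nonpositive. A global solver brackets this value only up to a tolerance, so it cannot be relied on to confirm feasibility when $g^*(x)=0$. Feasible point methods therefore search for SIP-Slater points, at which $g^*(x)<0$. Surveys are given in [8, 12].

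The discretization method of Blankenship and Falk [4] gives convergent lower bounds. Feasible points have been obtained from interval extensions [2], relaxations of the lower-level program [9, 20], restriction of the right-hand side [19], and an oracle problem for target values [23]. Djelassi and Mitsos [7] combined the last two approaches. Their main theorem [7, Theorem 2] gives finite termination with an $\varepsilon$-optimal point although all nonlinear programs (NLPs) are solved approximately. It requires an $\tilde\varepsilon$-optimal SIP-Slater point, and $\varepsilon$ must exceed $\tilde\varepsilon$ plus two solver tolerances.

Later work clarified the accuracy needed at the lower level [11], admitted certain unbounded host sets [14], and accelerated the outer approximation [21, 24]. The quadratic rate in [21] relies on the reduction ansatz, which describes the feasible set locally by finitely many constraints when the lower-level maximizers are nondegenerate. Exact finite reformulations are available for convex lower-level programs; see, e.g., [13]. For convex SIPs without Slater points, Kostyukova et al. [16] derive optimality conditions from the indices that are active at all feasible points and from their orders of vanishing. We know of no guarantee of finite termination at a feasible point that permits a general nonconvex lower level, inexact solves, and the absence of Slater points.

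Here we give an algorithm with such a guarantee, under the solver assumption of [7]. Suppose that $g$ has $r$ continuous derivatives in $y$ and, for $r\ge1$, that $\mathcal Y$ is semialgebraic.

1. **A weaker condition for termination.** It suffices that some $x$ with $f(x)<f^*+\varepsilon$ satisfies $g(x,y)\le-c\,\mathrm{dist}(y,Z)^p$ on $\mathcal Y$, for a finite set $Z$, some $c>0$ and some $p\le r$ (Theorem 1(ii)). The case $r=0$ covers every problem covered by [7, Theorem 2].
2. **A bound independent of the tolerance.** If $g$ has multiplicity at most $k$ at the global minimizers, in the sense of Definition 4, and $r\ge2k+1$, then the number and size of the NLPs are bounded independently of $\varepsilon$ (Theorem 1(iii)). Degenerate lower-level maximizers are allowed. For smooth $g$ and a box $\mathcal Y$, the hypothesis is generic (Theorem 3).
3. **Necessity.** Let $r\ge1$, or let $\mathcal Y$ have no isolated points. Then the condition in item 1 cannot be weakened for methods that access $g$ only through approximately solved NLPs, except possibly in the borderline case $f(x)=f^*+\varepsilon$ (Theorem 2).

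Two changes to the scheme of [7, 19] produce these results. In the upper bounding problem, the discretization points become variables, and the constant restriction becomes one that vanishes at those points. In addition, a new subproblem detects when this restriction has kept all global minimizers. The upper bounding problem then supplies a lower bound as well.

Several tools come from elsewhere. Taylor enclosures are standard in validated numerics [17], and lower-level points already appear as variables of upper bounding problems in [9, 20]. The role of power-type growth is familiar from the question of when a Taylor polynomial determines the local behavior of a function [1, 6]. Our test is modeled on the multiplicity operators of Binyamini and Novikov [3], who bound the number of zeros of a holomorphic map in a small polydisc. The real, finitely differentiable estimate needed here is proved using Glaeser's inequality [10] and Kergin interpolation [15, 18]. The genericity proof adapts an argument of Tougeron [22].

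Section 2 fixes definitions and assumptions, and Sect. 3 introduces the bounding problems. Section 4 contains the test, the algorithm and the main theorem. Section 5 proves necessity and genericity. Generalizations and conclusions follow in Sects. 6 and 7.

## 2 Definitions and assumptions

After rescaling, $\mathcal Y$ lies in $\mathcal B=[0,1]^n$. The symbols $\|\cdot\|$ and $\mathrm{dist}$ refer to the maximum norm. Derivatives $\partial^\alpha g$ are taken in $y$, with multi-index $\alpha$. We set $0^0=1$, and $f^*=\infty$ if (SIP) is infeasible. The set of global minimizers is $\mathcal X^*$.

### 2.1 Definitions

**Definition 1** (*NLP, approximate solution*) An NLP minimizes a continuous function $\varphi$ over a finite product of copies of $\mathcal X$, $\mathcal Y$ and compact intervals, subject to finitely many continuous constraints. If it is feasible with optimal value $\varphi^*$, a solution with tolerance $\tau>0$ consists of a feasible point $\bar w$ and a number $\varphi^-$ such that

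$$\varphi(\bar w)-\tau\le\varphi^-\le\varphi^*.$$

The bound is *strict* if $\varphi^-<\varphi^*$. Maximization is treated by a change of sign.

**Definition 2** (*$\varepsilon$-optimality*) A point $x\in\mathcal X$ is SIP-feasible if $g^*(x)\le0$. It is $\varepsilon$-optimal if in addition $f(x)\le f^*+\varepsilon$.

**Definition 3** (*Slater point of order $p$*) Let $p\ge0$ be an integer. A point $x\in\mathcal X$ is a Slater point of order $p$ if there are $c>0$ and a nonempty finite set $Z\subset\mathcal B$ with

$$g(x,y)\le-c\,\mathrm{dist}(y,Z)^p\qquad\forall y\in\mathcal Y. \tag{1}$$

For $r\in\{0,1,\dots,\infty\}$, let $f^{(r)}$ be the infimum of $f$ over all Slater points of finite order $p\le r$.

Slater points of order zero are the usual SIP-Slater points. Clearly

$$f^*\le f^{(\infty)}\le\dots\le f^{(1)}\le f^{(0)}.$$

Each order admits new points. For instance, the constraint $-y^p\le0$ on $[0,1]$ satisfies (1) with exponent $p$ and with no smaller exponent.

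### 2.2 Assumptions

**Assumption 1** (*Host sets*) The sets $\mathcal X$ and $\mathcal Y\subset\mathcal B$ are nonempty and compact.

**Assumption 2** (*Data of class $r$*) The function $f$ is continuous, and $r\in\{0,1,\dots,\infty\}$ is given.

- If $r=0$, then $g$ is continuous on $\mathcal X\times\mathcal Y$.
- If $r\ge1$, then all $\partial^\alpha g$ with $|\alpha|\le r$ exist and are continuous on $\mathcal X\times\mathcal O$, for an open set $\mathcal O\supset\mathcal B$. Moreover, $\mathcal Y$ is semialgebraic and is described by polynomials with real algebraic coefficients.

**Assumption 3** (*Solver*) Given an NLP and $\tau>0$, the solver either correctly reports infeasibility or returns a solution with tolerance $\tau$.

*Remark 1* For $r=0$, these are Assumptions 1, 2 and 4 of [7]. As there, the solver satisfies finite constraints exactly, and this is essential below. No algebraic structure is required of $f$, $g$ or $\mathcal X$.

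## 3 Restriction with movable discretization points

Assumptions 1–3 hold from now on.

### 3.1 Subproblems

Fix an integer $N\ge1$. Unless stated otherwise, subproblems are solved with tolerance $1/N$. Divide $\mathcal B$ into $N^n$ closed cubes of side $1/N$. Their nonempty intersections with $\mathcal Y$ are called *cells*. One feasibility NLP per cube identifies the cells and gives a point $y_Q$ in each cell $Q$.

The lower bounding problem is the usual relaxation

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y_Q)\le0\quad\text{for all cells }Q. \tag{LBD}$$

For an integer $0\le p\le r$, the restriction parameter comes from the problem

$$\omega_p(N)=\max_{x\in\mathcal X,\ \|y-z\|\le1/N}\ \sum_{|\alpha|=p}\frac{|\partial^\alpha g(x,y)-\partial^\alpha g(x,z)|}{\alpha!}. \tag{MOD$_p$}$$

Here $y$ and $z$ range over $\mathcal Y$ if $p=0$ and over $\mathcal B$ otherwise. Let $\eta_p$ be the upper bound returned by the solver. By Definition 1 and uniform continuity,

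$$\omega_p(N)\le\eta_p\le\omega_p(N)+1/N,\qquad \omega_p(N)\downarrow0\ \text{ as }N\to\infty. \tag{2}$$

Write $T_p(x,z;y)=\sum_{|\alpha|\le p}\partial^\alpha g(x,z)(y-z)^\alpha/\alpha!$. If $y$ and $z$ lie in one cell, then

$$|g(x,y)-T_p(x,z;y)|\le\eta_p\|y-z\|^p. \tag{3}$$

For $p=0$ this follows from the definition of $\omega_0$. For $p\ge1$ it follows from the Taylor expansion of degree $p-1$ with Lagrange remainder.

The upper bounding problem has $N$ movable points in every cell:

$$
\begin{aligned}
\min_{x\in\mathcal X,\ z_{Q,i}\in Q}\quad&f(x)\\
\text{s.t.}\quad&\min_{1\le i\le N}\big[T_p(x,z_{Q,i};y)+\eta_p\|y-z_{Q,i}\|^p\big]\le0\quad\text{for all cells }Q\text{ and all }y\in Q.
\end{aligned}\tag{UBD$_p$}
$$

It involves $g$ only through finitely many derivatives at the points $z_{Q,i}$. The quantifier over $y$ can therefore be removed without any knowledge of $g$.

**Lemma 1** *For each cell $Q$, the constraint of (UBD$_p$) is equivalent to one inequality*

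$$\Psi\Big(\big(z_{Q,i}\big)_i,\ \big(\partial^\alpha g(x,z_{Q,i})/\alpha!\big)_{i,|\alpha|\le p},\ \eta_p\Big)\le0.$$

*The function $\Psi$ is a finite minimum of finite maxima of polynomials and can be computed from $Q$, $N$ and $p$. In particular, (UBD$_p$) is an NLP.*

*Proof* For $p=0$ the constraint reads $\min_i g(x,z_{Q,i})+\eta_0\le0$. For $p\ge1$, let $\mathcal S$ be the set of tuples $((z_i),(a_{i\alpha}),\eta)$ such that

$$\min_i\Big[\sum_{|\alpha|\le p}a_{i\alpha}(y-z_i)^\alpha+\eta\|y-z_i\|^p\Big]\le0\qquad\forall y\in Q.$$

This set is closed, being an intersection of closed sets. It is semialgebraic by the Tarski–Seidenberg theorem.

Over any real closed field, a closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [5, Theorem 2.7.2]. Apply this over the real algebraic numbers and transfer the result to $\mathbb R$. This gives $\mathcal S=\bigcup_a\bigcap_b\{P_{ab}\le0\}$, where the $P_{ab}$ have algebraic coefficients. Such a description can be found by listing all candidates and checking each with Tarski's decision procedure. Take $\Psi=\min_a\max_bP_{ab}$. ∎

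For $p=0$, the construction is a restriction of the right-hand side as in [19]. For $p\ge1$, it allows $g$ to vanish at the movable points.

### 3.2 Properties of the bounds

Let $\mathcal F_p$ be the projection of the feasible set of (UBD$_p$) onto $\mathcal X$. It depends on $N$ and $\eta_p$.

**Lemma 2** *(a) Every $x\in\mathcal F_p$ is SIP-feasible.*

*(b) Let $x\in\mathcal X$. Suppose that every cell $Q$ contains a nonempty set $Z_Q$ of at most $N$ points such that $g(x,y)\le-2\eta_p\,\mathrm{dist}(y,Z_Q)^p$ on $Q$. Then $x\in\mathcal F_p$.*

*Proof* By (3), each bracket in (UBD$_p$) lies between $g(x,y)$ and $g(x,y)+2\eta_p\|y-z_{Q,i}\|^p$. The first bound gives (a). For (b), list $Z_Q$ as $z_{Q,1},\dots,z_{Q,N}$, with repetitions if necessary, and apply the second bound at a point nearest to $y$. ∎

**Lemma 3** *A Slater point of order $p\le r$ belongs to $\mathcal F_p$ for all sufficiently large $N$.*

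*Proof* Let $x$, $c$ and $Z$ satisfy (1). Given a cell $Q$, replace each $z\in Z$ by a nearest point $z'\in Q$, and call the resulting set $Z_Q$. For $y\in Q$,

$$\|y-z'\|\le\|y-z\|+\|z-z'\|\le2\|y-z\|.$$

Hence $g(x,y)\le-2^{-p}c\,\mathrm{dist}(y,Z_Q)^p$ on $Q$. For large $N$ we have $|Z|\le N$ and, by (2), $2\eta_p\le2^{-p}c$. Lemma 2(b) applies. ∎

**Lemma 4** *Every feasible point of (LBD) satisfies $g^*(x)\le\omega_0(N)$. For each real $t<f^*$ and all sufficiently large $N$, (LBD) has no feasible point with $f(x)\le t$.*

*Proof* The first claim follows from $g(x,y)\le g(x,y_Q)+\omega_0(N)$ for $y\in Q$. For the second, we may assume that the compact set $\{x\in\mathcal X:f(x)\le t\}$ is nonempty. The continuous function $g^*$ is positive on it, so its minimum there eventually exceeds $\omega_0(N)$. ∎

### 3.3 A benchmark problem

Let $a(x,y)$ be any positive smooth function, and consider

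$$
\begin{gathered}
\mathcal X=[0,1]\times[-1,1],\qquad\mathcal Y=[0,1],\qquad f(x)=-x_2,\\
g(x,y)=a(x,y)\,(y-x_1)^2\big(x_2-(y-x_1)^2\big).
\end{gathered}\tag{EX}
$$

A point is SIP-feasible exactly when $x_2\le0$, so $f^*=0$. Both bounding procedures of [7] have difficulty with this problem.

First, $g(x,x_1)=0$ for every $x$. If the solver's bounds are strict, its upper bound on $g^*(x)$ is always positive. The hybrid algorithm then never accepts a point.

Second, take any fixed discretization with $m\ge1$ points. Some $x_1\in[0,1]$ is at distance at least $1/(2m)$ from all of them, and $(x_1,1/(4m^2))$ satisfies the discretized constraints. A lower bound within $\varepsilon$ of $f^*$ thus needs $m\ge1/(2\sqrt\varepsilon)$.

The minimizers $(x_1,0)$ violate the reduction ansatz, but they are Slater points of order four. Lemma 3 therefore removes the first difficulty. The next section removes the second.

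## 4 Algorithm with an exactness test

If $\mathcal F_p$ contains a global minimizer, then (UBD$_p$) has optimal value $f^*$. We now derive a sufficient condition for this that can be confirmed by approximate NLP solves.

### 4.1 A multiplicity problem

Fix polynomial vector fields $v_1,\dots,v_q$ on $\mathbb R^n$ such that every integral curve starting in $\mathcal Y$ stays in $\mathcal Y$ for all positive and negative times. The empty list is allowed. For $\mathcal Y=\mathcal B$ we always take

$$v_j=y_j(1-y_j)\,\partial/\partial y_j,\qquad j=1,\dots,n.$$

In Sects. 4.1 and 4.2, $k\ge1$ is an integer with $2k+1\le r$. Put $F_0=g$ and $F_l=v_lg$ for $l\ge1$.

Let $\Pi_k$ be the space of polynomials in $u\in\mathbb R^n$ of degree at most $k$. We identify polynomials with their coefficient vectors. Let $j_k\Phi\in\Pi_k$ denote the Taylor polynomial of a function $\Phi$ at $u=0$. Define $A_k(x,y)$ as the matrix with rows

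$$j_k\big(u^\alpha F_l(x,y+u)\big),\qquad|\alpha|\le k,\quad0\le l\le q.$$

**Definition 4** (*Multiplicity*) The function $g$ has multiplicity at most $k$ at $(x,y)$ if $\dim\ker A_k(x,y)\le k$.

*Remark 2* The following cases illustrate the definition.

(a) If $g(x,y)\ne0$, the rows with $l=0$ span $\Pi_k$ and the kernel is trivial. Only active indices matter.

(b) If $n=1$ and $g(x,\cdot)$ vanishes at $y$ to order $j\le k$, these rows span the monomials $u^j,\dots,u^k$. The multiplicity is at most $k$. In (EX) it is at most four everywhere.

(c) Let $\mathcal Y=\mathcal B$, and let $y$ be a lower-level maximizer with strict complementarity and nonsingular reduced Hessian. Then $F_1,\dots,F_n$ vanish at $y$ and have independent gradients there. The multiplicity is at most one.

To measure the rank condition, set

$$\sigma_k(x,y)=\min\big\{\|A_k(x,y)U\|_{\max}:\ U^{\mathsf T}U=I_{k+1}\big\},$$

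where $\|\cdot\|_{\max}$ is the largest absolute entry. The function $\sigma_k$ is continuous. It is positive exactly where the multiplicity is at most $k$.

Given a finite upper bound $UBD\ge f^*$, the multiplicity problem is the NLP

$$
\begin{aligned}
\min_{x\in\mathcal X,\ y\in\mathcal Y,\ U}\quad&\|A_k(x,y)U\|_{\max}\\
\text{s.t.}\quad&U^{\mathsf T}U=I_{k+1},\qquad f(x)\le UBD,\qquad g(x,y_Q)\le0\ \text{ for all cells }Q.
\end{aligned}\tag{MUL$_k$}
$$

Its value will be compared with a threshold. Let $M_k^*$ be the maximum over $\mathcal X\times\mathcal B$ of all the functions

$$|v_lv_lg|\quad(1\le l\le q),\qquad|\partial^\beta F_l|\quad(0\le l\le q,\ |\beta|\le k+1).$$

These involve derivatives of $g$ of order at most $k+2\le r$. One NLP gives a number $M\in[M_k^*,M_k^*+1]$. The threshold is

$$\theta_k=C_k\Big(\sqrt{M\eta_{2k}}+\frac MN\Big),\qquad C_k=21^n(k+1)^{k+2}. \tag{4}$$

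By (2), whatever answers the solver gives,

$$\theta_k\le\bar\theta_k(N):=C_k\Big(\sqrt{(M_k^*+1)(\omega_{2k}(N)+1/N)}+\frac{M_k^*+1}N\Big)\longrightarrow0\quad(N\to\infty). \tag{5}$$

### 4.2 Exactness of the restriction

The first lemma shows that $\sigma_k$ is small whenever one cell contains $k+1$ points whose slacks are small compared with their mutual distances.

**Lemma 5** *Let $x$ be SIP-feasible and put $h=-g(x,\cdot)$. Suppose that $z_0,\dots,z_k$ are distinct points of one cell with*

$$h(z_j)\le2\eta_{2k}\|z_j-z_m\|^{2k}\qquad\text{for all }j\ne m. \tag{6}$$

*Then $\sigma_k(x,z_0)\le\theta_k$.*

*Proof* Write $\eta=\eta_{2k}$, $u_j=z_j-z_0$ and $d_j=\min_{m\ne j}\|z_j-z_m\|$.

*Step 1: the functions $F_l$ are small at the points $z_j$.* Let $\gamma$ be the integral curve of $v_l$ with $\gamma(0)=y\in\mathcal Y$. The function $h\circ\gamma$ is nonnegative on $\mathbb R$, and its second derivative is bounded by $M$ in absolute value. Hence

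$$0\le h(y)-tF_l(x,y)+Mt^2/2\qquad\forall t\in\mathbb R.$$

This gives Glaeser's inequality $F_l(x,y)^2\le2Mh(y)$. The inequality also holds for $l=0$, because $0\le h\le M$ on $\mathcal Y$. With (6) we obtain

$$|F_l(x,z_j)|\le2\sqrt{M\eta}\;d_j^{\,k}. \tag{7}$$

*Step 2: a subspace of dimension $k+1$.* Define $E_j\in\Pi_k$ by $\langle E_j,P\rangle=P(u_j)$ for all $P\in\Pi_k$. Let $\|P\|_1$ be the sum of the absolute coefficients of $P$. This norm is submultiplicative.

For $m\ne j$, choose a coordinate in which $u_j$ and $u_m$ differ by $\|u_j-u_m\|$. The affine function of that coordinate that equals $1$ at $u_j$ and $0$ at $u_m$ has norm at most $2/d_j$. The product $L_j$ of these $k$ functions lies in $\Pi_k$ and satisfies

$$L_j(u_j)=1,\qquad L_j(u_m)=0\ \ (m\ne j),\qquad\|L_j\|_1\le2^kd_j^{-k}.$$

Thus $E_0,\dots,E_k$ are linearly independent. Let $\lambda=\sum_jc_jE_j$ be any Euclidean unit vector in their span. Then $|\langle\lambda,P\rangle|\le\|P\|_1$ for all $P\in\Pi_k$. In particular,

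$$|c_j|=|\langle\lambda,L_j\rangle|\le2^kd_j^{-k}. \tag{8}$$

It suffices to show that every entry of $A_k(x,z_0)\lambda$ has absolute value at most $\theta_k$. The lemma then follows by taking an orthonormal basis of the span as the columns of $U$.

Fix a row, and put $\Phi(u)=u^\alpha F_l(x,z_0+u)$ and $R=\Phi-j_k\Phi$. The corresponding entry is

$$\langle\lambda,j_k\Phi\rangle=\sum_jc_j\Phi(u_j)-\sum_jc_jR(u_j). \tag{9}$$

By (7), (8) and $\|u_j\|\le1$, the first sum has absolute value at most $(k+1)2^{k+1}\sqrt{M\eta}$.

*Step 3: the remainder.* Let $D$ be the convex hull of $u_0,\dots,u_k$. It contains $u_0=0$, and every $u\in D$ satisfies $\|u\|\le1/N$ and $z_0+u\in\mathcal B$. A derivative of order $i$ of $u^\alpha$ is bounded on $D$ by $k^i$. For $|\beta|=k+1$, Leibniz's rule therefore gives

$$|\partial^\beta R|=|\partial^\beta\Phi|\le(k+1)^{k+1}M\quad\text{on }D.$$

All derivatives of $R$ of order at most $k$ vanish at $0$. For $|\beta|\le k$ and $s=k+1-|\beta|$, Taylor's theorem yields

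$$|\partial^\beta R|\le(k+1)^{k+1}M\,\frac{(n/N)^s}{s!}\le\rho:=e^n(k+1)^{k+1}\frac MN\quad\text{on }D.$$

We now use the Kergin interpolant in its integral form [15, 18]. Let $\Delta_i=\{t\in\mathbb R^i:t\ge0,\ \sum_m t_m\le1\}$. The polynomial

$$K(u)=R(u_0)+\sum_{i=1}^k\int_{\Delta_i}\mathrm D^iR\Big(u_0+\sum_{m=1}^it_m(u_m-u_0)\Big)[u-u_0,\dots,u-u_{i-1}]\,dt$$

belongs to $\Pi_k$ and agrees with $R$ at $u_0,\dots,u_k$. The $i$-th integrand is a sum of $n^i$ terms. Each is a derivative bounded by $\rho$ times $i$ affine factors of norm at most $2$. Since $\Delta_i$ has volume $1/i!$, it follows that $\|K\|_1\le e^{2n}\rho$. Therefore

$$\Big|\sum_jc_jR(u_j)\Big|=|\langle\lambda,K\rangle|\le e^{3n}(k+1)^{k+1}\frac MN.$$

Both $(k+1)2^{k+1}$ and $e^{3n}(k+1)^{k+1}$ are at most $C_k$. So (9) is bounded in absolute value by $\theta_k$. ∎

**Lemma 6** *Let $N\ge k$. If $x$ is SIP-feasible and $\sigma_k(x,y)>\theta_k$ for all $y\in\mathcal Y$, then $x\in\mathcal F_{2k}$.*

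*Proof* Put $h=-g(x,\cdot)$ and $\eta=\eta_{2k}$. Fix a cell $Q$ and a number $\delta>0$. Let $z_0$ minimize $h$ on $Q$. Given $z_0,\dots,z_{i-1}$, define

$$V_i=\big\{y\in Q:\ h(y)+\delta\le2\eta\,\mathrm{dist}(y,\{z_0,\dots,z_{i-1}\})^{2k}\big\}.$$

If this compact set is nonempty, let $z_i$ minimize $h$ on it. Since $h+\delta>0$, the point $z_i$ differs from the earlier points. The sets $V_i$ decrease, so the values $h(z_i)$ are nondecreasing. For $j<m$ we thus have

$$h(z_j)\le h(z_m)\le2\eta\|z_m-z_j\|^{2k}.$$

If $z_0,\dots,z_k$ all existed, they would satisfy (6), and Lemma 5 would contradict the hypothesis. Hence $V_i$ is empty for some $i\le k$. This gives a nonempty set $Z^\delta\subset Q$ of at most $k$ points with

$$h(y)+\delta>2\eta\,\mathrm{dist}(y,Z^\delta)^{2k}\qquad\forall y\in Q.$$

Regard $Z^\delta$ as an element of the compact set $Q^k$, repeating points if necessary. Let $\delta\downarrow0$ along a convergent subsequence. The limit set $Z_Q$ satisfies $h\ge2\eta\,\mathrm{dist}(\cdot,Z_Q)^{2k}$ on $Q$. Lemma 2(b) completes the proof. ∎

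A first consequence is a global finite reformulation that allows degenerate lower-level maximizers.

**Corollary 1** *Suppose that $2k+1\le r$ and that $g$ has multiplicity at most $k$ at $(x,y)$ for every SIP-feasible $x$ and every $y\in\mathcal Y$. Then $\mathcal F_{2k}$ equals the feasible set of (SIP) for all sufficiently large $N$.*

*Proof* These pairs $(x,y)$ form a compact set, on which $\sigma_k$ is bounded away from zero. Apply (5), Lemma 6 and Lemma 2(a). ∎

### 4.3 Algorithm statement

**Algorithm 1** The inputs are $\varepsilon>0$, the class $r$ and the vector fields. Set $LBD=-\infty$ and $UBD=\infty$. For $N=1,2,\dots$ perform the following steps.

1. Determine the cells and the points $y_Q$.
2. Solve (LBD). If it is infeasible, report that (SIP) is infeasible and stop. Otherwise, replace $LBD$ by the maximum of $LBD$ and the returned lower bound.
3. For $p=0,\dots,\min\{r,N\}$:
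   - Compute $\eta_p$ and solve (UBD$_p$) with tolerance $\min\{\varepsilon,1/N\}$.
   - If it is feasible, record the returned point $\bar x_p$ and lower bound $\ell_p$. If also $f(\bar x_p)<UBD$, set $UBD\leftarrow f(\bar x_p)$ and $\hat x\leftarrow\bar x_p$.
4. For each $k\ge1$ with $2k+1\le\min\{r,N\}$ for which (UBD$_{2k}$) was feasible in Step 3:
   - Compute $\theta_k$ from (4), and solve (MUL$_k$) to obtain a lower bound $\sigma^-$.
   - If $\sigma^->\theta_k$, set $LBD\leftarrow\max\{LBD,\ell_{2k}\}$.
5. If $UBD-LBD\le\varepsilon$, return $\hat x$ and stop.

The algorithm needs no knowledge of the quantities $p$, $c$ and $Z$ in (1), nor of the multiplicity.

### 4.4 Finite termination

**Theorem 1** *Let Assumptions 1–3 hold and let $\varepsilon>0$.*

*(i) Any point returned by Algorithm 1 is $\varepsilon$-optimal, and in particular SIP-feasible. The algorithm reports infeasibility after finitely many iterations if and only if (SIP) is infeasible.*

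*(ii) If some Slater point $x$ of finite order $p\le r$ satisfies $f(x)<f^*+\varepsilon$, then Algorithm 1 terminates finitely.*

*(iii) Let (SIP) be feasible. Suppose that, for some $k\ge1$ with $2k+1\le r$, the function $g$ has multiplicity at most $k$ at every point of $\mathcal X^*\times\mathcal Y$. Then Algorithm 1 terminates within $N_0$ iterations, where $N_0$ depends neither on $\varepsilon$ nor on the solver's answers. The number and size of the NLPs solved are therefore bounded independently of $\varepsilon$.*

*Proof* (i) By Lemma 2(a), $\hat x$ is always SIP-feasible, so $UBD\ge f^*$. The lower bounds in Step 2 are valid because (LBD) is a relaxation.

Suppose that the test in Step 4 succeeds. Then (SIP) is feasible, and we may choose $x^*\in\mathcal X^*$. This point satisfies the constraints that (MUL$_k$) places on $x$. Hence

$$\sigma_k(x^*,y)\ge\sigma^->\theta_k\qquad\forall y\in\mathcal Y.$$

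Lemma 6 gives $x^*\in\mathcal F_{2k}$, and so $\ell_{2k}\le f^*$. Thus $LBD\le f^*$ at all times, and a point returned in Step 5 is $\varepsilon$-optimal.

If (LBD) is infeasible, so is (SIP). Conversely, if $f^*=\infty$, then Lemma 4 with $t=\max_{\mathcal X}f$ shows that (LBD) is infeasible for large $N$.

(ii) Suppose that the algorithm does not stop. Choose $t<f^*$ with $f(x)-t<\varepsilon$. For large $N$, Lemma 3 gives $UBD\le f(x)+1/N$, and Lemma 4 gives $LBD\ge t-1/N$. The gap is then at most $f(x)-t+2/N$. This is eventually below $\varepsilon$, a contradiction.

(iii) The compact sets

$$\mathcal X_N=\{x\in\mathcal X:\ g^*(x)\le\omega_0(N),\ f(x)\le f^*+1/N\}$$

decrease to $\mathcal X^*$. The continuous function $\sigma_k$ has a positive minimum $\sigma^*$ on $\mathcal X^*\times\mathcal Y$. By compactness and (5), there is $N_0\ge2k+1$ such that

$$\min_{\mathcal X_{N_0}\times\mathcal Y}\sigma_k\ \ge\ \sigma^*/2\ >\ \bar\theta_k(N_0)+1/N_0. \tag{10}$$

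This choice involves neither $\varepsilon$ nor the solver.

Suppose that iteration $N_0$ is reached. By (10) and Lemma 6, $\mathcal X^*\subset\mathcal F_{2k}$. So (UBD$_{2k}$) is feasible with optimal value $f^*$, and Step 3 yields $UBD\le f^*+1/N_0$.

Together with Lemma 4, this shows that every $x$ admitted by (MUL$_k$) lies in $\mathcal X_{N_0}$. By (10), $\sigma^-\ge\sigma^*/2-1/N_0>\theta_k$. The test succeeds, and

$$LBD\ge\ell_{2k}\ge f(\bar x_{2k})-\varepsilon\ge UBD-\varepsilon.$$

The algorithm stops in Step 5. The number and size of the NLPs in iteration $N$ are bounded in terms of $N$ and the problem data, which gives the last claim. ∎

The hypotheses of [7, Theorem 2] provide a Slater point of order zero with $f(x)\le f^*+\tilde\varepsilon<f^*+\varepsilon$. Every problem covered there is thus covered by part (ii) with $r=0$. Problem (EX) is covered by part (iii) with $k=4$.

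*Remark 3* If the problems (UBD$_p$) can be solved exactly, the proofs of (i) and (iii) also apply with $\varepsilon=0$. Under the hypothesis of (iii), the algorithm then returns an exact global minimizer.

**Corollary 2** *Let $n=1$ and $r=\infty$, and let (SIP) be feasible. Suppose that for every $x\in\mathcal X^*$ the function $g(x,\cdot)$ is real analytic and not identically zero on $[0,1]$. Then the conclusion of Theorem 1(iii) holds.*

*Proof* The open sets $\{\partial^jg\ne0\}$, $j\ge0$, cover the compact set $\mathcal X^*\times\mathcal Y$. For some $k\ge1$, those with $j\le k$ suffice. Apply Remark 2(b). ∎

This includes the dense population problem (DP) of [7].

## 5 Scope of the termination conditions

### 5.1 Necessity of the higher-order Slater condition

A *black-box method of order $r$* knows $\mathcal X$, $\mathcal Y$, $f$ and $\varepsilon$. It learns about $g$ only through adaptively chosen queries. A query consists of a positive tolerance and an NLP

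$$\min_{w\in\mathcal W}\varphi(w,J(w))\quad\text{s.t.}\quad\psi(w,J(w))\le0,\qquad J(w)=\big(\partial^{\alpha_i}g(\xi_i(w),\zeta_i(w))\big)_{i=1}^m.$$

Here $\mathcal W$ is compact, $|\alpha_i|\le r$, and $\varphi$ and $\psi$ are continuous on $\mathcal W\times\mathbb R^m$. The maps $\xi_i:\mathcal W\to\mathcal X$ and $\zeta_i:\mathcal W\to\mathcal B$ are continuous, with $\zeta_i$ taking values in $\mathcal Y$ if $r=0$.

Answers obey Assumption 3 and may also disclose $J(\bar w)$, so exact evaluations of $g$ and its derivatives are included. The method *guarantees feasibility* if it never returns an SIP-infeasible point, for any $g$ of class $r$ and any admissible answers. Algorithm 1 is such a method. Methods that inspect a formula for $g$ lie outside this model.

**Theorem 2** *Let Assumptions 1–3 hold. If $r=0$, assume also that $\mathcal Y$ has no isolated points. Consider a black-box method of order $r$ that guarantees feasibility. If it returns a point $\bar x$ after finitely many queries, and all bounds reported in that run were strict, then $\bar x$ is a Slater point of finite order at most $r$.*

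*Proof* Choose a finite $p\le r$ that bounds the orders of all derivatives used in the run, with $p\ge1$ if $r\ge1$. Let $Z\subset\mathcal B$ be a nonempty finite set containing all points $\zeta_i(\bar w)$ from all answers. The point $\bar x$ is SIP-feasible. Suppose that it is not a Slater point of order $p$. Then for every $c>0$ there is $y_c\in\mathcal Y$ with

$$g(\bar x,y_c)>-c\,d_c^{\,p},\qquad d_c=\mathrm{dist}(y_c,Z)\le1.$$

We can arrange that $d_c>0$. For $p\ge1$ this follows from $g(\bar x,y_c)\le0$. For $p=0$ the strict inequality persists near $y_c$, which is not isolated, so $y_c$ can be moved off $Z$.

Fix a smooth function $b$ with $b(0)=1$ and support in $\{\|u\|\le1/2\}$. Define

$$g_c(x,y)=g(x,y)+c\,d_c^{\,p}\,b\big((y-y_c)/d_c\big).$$

This function is of class $r$, agrees with $g$ for $y$ near $Z$, and satisfies $g_c(\bar x,y_c)>0$. Since $d_c\le1$, its derivatives of order at most $p$ converge uniformly to those of $g$ as $c\downarrow0$.

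We claim that each answer remains admissible for $g_c$ when $c$ is small. A returned point $\bar w$ has the same vector $J(\bar w)$, so it remains feasible with the same objective value. Suppose that the reported bound $\varphi^-$ were invalid along a sequence $c\downarrow0$. There would be points $w_c$, feasible for $g_c$, with objective value below $\varphi^-$. A limit point would be feasible for $g$ with objective value at most $\varphi^-$, contrary to strictness. The same compactness argument shows that a report of infeasibility remains correct.

There are finitely many queries, so one $c>0$ serves for all of them. With these answers, the method returns $\bar x$ for the constraint $g_c$, which $\bar x$ violates. This contradicts the guarantee. ∎

Assumption 3 permits a solver whose bounds are always strict: it may return an exact minimizer together with the bound $\varphi^*-\tau$. For a feasible problem in the setting of Theorem 2, the number $f^{(r)}-f^*$ is therefore the exact threshold of attainable accuracy.

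- If $\varepsilon>f^{(r)}-f^*$, Algorithm 1 returns an $\varepsilon$-optimal point with every admissible solver.
- If $\varepsilon<f^{(r)}-f^*$, no black-box method of order $r$ that guarantees feasibility does so with a strict solver.

This holds for each individual problem. We make no claim about the case of equality.

### 5.2 Genericity of finite multiplicity

Let $r=\infty$. Let $\mathcal R=\mathbb R[[u]]$ be the ring of formal power series, with maximal ideal $\mathfrak m$. Every ideal $I\subset\mathcal R$ satisfies the standard equivalence (cf. [3, Lemma 1])

$$\dim\mathcal R/I\le k\iff\dim\mathcal R/(I+\mathfrak m^{k+1})\le k. \tag{11}$$

The forward implication is clear. For the converse, two consecutive numbers among $\dim\mathcal R/(I+\mathfrak m^i)$, $i=0,\dots,k+1$, must coincide. Then $\mathfrak m^i\subset I+\mathfrak m^{i+1}$ for some $i\le k$, and Nakayama's lemma gives $\mathfrak m^i\subset I$.

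If $I$ is generated by the Taylor series of the functions $F_l(x,y+u)$, the dimension on the right of (11) is $\dim\ker A_k(x,y)$. Definition 4 therefore bounds the usual multiplicity $\dim\mathcal R/I$. Since Definition 4 is an open condition, finite multiplicity at every point of a compact set implies a common bound $k$ on that set. For $r=\infty$, Theorem 1(iii) thus needs only finite multiplicity on $\mathcal X^*\times\mathcal Y$.

**Theorem 3** *Let $\mathcal Y=\mathcal B$ and $r=\infty$, and let each $\partial^\alpha g$ be Lipschitz on $\mathcal X\times\mathcal B$. There are integers $k$ and $d$, depending only on $n_x$ and $n$, with the following property. For every $P\in\Pi_d$ outside a closed set of Lebesgue measure zero, $g(x,y)+P(y)$ has multiplicity at most $k$ at every point of $\mathcal X\times\mathcal B$.*

*Proof* For $\Gamma\subset\{1,\dots,n\}$ and $H\in\mathcal R$, let $\nu_\Gamma(H)$ be the codimension of the ideal generated by

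$$u_j\partial_jH\quad(j\in\Gamma),\qquad\partial_jH\quad(j\notin\Gamma). \tag{12}$$

Suppose that $\Gamma=\{j:y_j\in\{0,1\}\}$ and that $H$ is the Taylor series of the constraint at $(x,y)$. Then the generators (12) differ from $F_1,\dots,F_n$ by units of $\mathcal R$. The multiplicity at $(x,y)$ is therefore at most $\nu_\Gamma(H)$.

By (11), the condition $\nu_\Gamma(H)>k$ is an upper bound on the rank of a matrix that is linear in $j_{k+1}H$. It depends only on $j_{k+1}H$ and defines an algebraic subset of $\Pi_{k+1}$.

Put $d_0=1$, $k_i=(d_{i-1}+1)^n$ and $d_i=k_i+1$. Define

$$W_0=\Pi_{d_0},\qquad W_i=\{H\in\Pi_{d_i}:\nu_\Gamma(H)>k_i\}\quad(i\ge1).$$

We show that $W_i$ has codimension at least $i$. Truncation $\Pi_{d_i}\to\Pi_{d_{i-1}}$ maps $W_i$ into $W_{i-1}$. Given $H_0\in\Pi_{d_{i-1}}$, put $s=d_{i-1}+1$ and $H=H_0+\sum_ju_j^s\in\Pi_{d_i}$. The $j$-th generator (12) is $su_j^s$ or $su_j^{s-1}$, plus terms of lower degree. By induction on the degree, every polynomial is congruent modulo these generators to a combination of the $s^n$ monomials with all exponents below $s$. By (11), $\nu_\Gamma(H)\le s^n=k_i$.

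Thus $W_i$ meets each fiber of the truncation map in a proper algebraic subset of that affine space. The dimension of a semialgebraic set is at most the dimension of its image under a projection plus the largest dimension of a fiber. Hence $\operatorname{codim}W_i\ge\operatorname{codim}W_{i-1}+1$, as required.

Now take $i=n_x+n+1$, $k=k_i$ and $d=d_i$. Suppose that $g+P$ has multiplicity greater than $k$ at $(x,y)$. Then, for one of the finitely many sets $\Gamma$, the polynomial

$$H(u)=j_d\big(g(x,y+u)\big)+P(y+u)$$

lies in $W_i$. Solving for $P$ expresses it as the value at $(x,y,H)$ of a locally Lipschitz map on $\mathcal X\times\mathcal B\times W_i$. Since $W_i$ is a finite union of manifolds, this domain has Hausdorff dimension at most $\dim\Pi_d-1$. Its image has measure zero.

Finally, the exceptional polynomials are those for which the minimum of $\sigma_k$ on $\mathcal X\times\mathcal B$ is zero. This minimum is continuous in $P$, so the exceptional set is closed. ∎

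For every nonexceptional $P$ for which the perturbed problem is feasible, Theorem 1(iii) applies with every continuous objective.

*Remark 4* Finitely many model parameters from a compact set can be appended to $x$. Almost every $P$ then works for all members of the resulting family at once. The usual Slater assumption has no such property. For every $P$, the family $g+P+t$ contains a feasible problem without an SIP-Slater point, namely the one with $t=-\min_x\max_y(g+P)$.

## 6 Generalizations

Integer components of $x$ need no separate treatment, because $\mathcal X$ is an arbitrary compact set. Assumption 3 then refers to a mixed-integer solver.

With finitely many semi-infinite constraints, each constraint receives its own movable points, restriction parameters and multiplicity test. Problems (LBD) and (MUL$_k$) contain the discretizations of all constraints. Step 4 accepts $\ell_{2k}$ when every test succeeds. The lemmas apply to each constraint in turn, with $g^*$ and $\omega_0$ replaced by their maxima over the constraints. Theorem 1 follows when its hypotheses hold for all constraints, with a common point and order in (ii) and a common $k$ in (iii).

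Algorithm 1 can also be run alongside the hybrid algorithm of [7], alternating one subproblem at a time and stopping when either method stops. The combination keeps the termination guarantees of Theorem 1. It solves at most twice as many subproblems as the faster method.

## 7 Conclusions

For constraints that are smooth in a parameter from a semialgebraic set, finite termination with guaranteed feasibility does not require an SIP-Slater point. With $r$ derivatives, a near-optimal Slater point of order at most $r$ suffices. In the black-box setting of Theorem 2, no other point can be certified. Under finite multiplicity at the minimizers and sufficient smoothness, the restricted problem becomes exact after finitely many iterations, and approximate solves detect this. The number and size of the subproblems are then bounded independently of the tolerance.

These results do not bound the time spent inside the NLP solver, and they rely on its exact treatment of finite constraints. The grid is uniform, the constant in (4) is crude, and the formulas from Lemma 1 can be very large. No numerical performance is claimed. Adaptive cells and explicit low-order formulas for $\Psi$ are the natural next steps toward an implementation.
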